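\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Audit}{\mathcal{U}}
\newcommand{\Domain}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Marg}{\Omega_{W\mid\Audit}}
\newcommand{\Cert}{\underline{\Omega}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\title{How Many Rollouts Does Safe Forgetting Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

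\begin{abstract}
A correction of a recurrent state can be certified once a small deployment bank of $m$ future probes is known to separate, by a margin $\Omega$, all states that a large audit bank of $M$ probes places $\delta$ apart.  Zhang and Xu certify half of this margin on a $k$-dimensional domain from $\widetilde O(M\Omega^{-(k+2)})$ rollouts, and they show that the exponent of $\Omega$ is optimal.  We determine the whole rate.  For Lipschitz predictions and small margins, the minimax budget is
\[
 \Theta\!\left(m\,\Omega^{-(k+2)}\log\frac m\alpha+M\,\delta^{-(k+2)}\log\frac1\alpha\right)
\]
at failure probability $\alpha$, with no hidden logarithms.  The size of the audit bank therefore does not multiply the cost of a small margin.  The logarithm of the number of anchors also disappears, although no pre-declared sampling schedule can avoid it.

The remaining factor $\log m$ has a threshold.  It is necessary whenever the certificate must retain more than one third of the margin.  For every smaller fraction it can be replaced by $\log\min\{m,\log(1/\Omega)\}$, which is again optimal unless the deployment bank is very wide.
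\end{abstract}

\section{Introduction}

A recurrent model that removes noise from its hidden state needs evidence that no memory is removed with it.  In the audit framework of Zhang and Xu \citep{zhang2026forget}, that evidence comes from rollouts of two banks of future probes.  The audit bank is large, but it only has to expose differences of size $\delta$.  The deployment bank is small, but it has to be resolved down to a margin $\Omega$ that may be far below $\delta$.  Measuring every probe at every anchor to the finer accuracy pays for both difficulties at once.  We ask \emph{which of these measurements a certificate needs}.

Describing a state by its predictions of future tests goes back to predictive-state representations \citep{littman2001predictive}.  Zhang and Xu build a finite-sample safety certificate on this description.  Their rollout-complexity theorem gives the budget $\widetilde O(M\Omega^{-(k+2)})$, and their minimax theorem gives a lower bound of order $\Omega^{-(k+2)}$ for a related test with $k$ probes and constant error \citep[Theorems~10 and~11]{zhang2026forget}.  The two bounds differ by a factor $M$ and by a logarithm, and neither involves the size of the deployment bank.

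This paper closes that gap.  We prove:
\begin{itemize}
\item matching upper and lower bounds in both bank sizes, both resolutions, the Lipschitz constant, and the confidence level (Theorem~\ref{thm:main});
\item the minimax rate of pre-declared schedules, which identifies the gain from adaptive sampling (Theorem~\ref{thm:pre});
\item a change in the rate when the certified fraction of the margin crosses $1/3$ (Theorem~\ref{thm:third}); and
\item a resampling certificate for arbitrary domains, which improves the earlier budget under the earlier covering hypothesis alone (Theorem~\ref{thm:resample} and Corollary~\ref{cor:cover}).
\end{itemize}

\section{The Price of a Certified Margin}\label{sec:price}

We use the model of \citep{zhang2026forget}.  Let $\Domain$ be a set of predictive states, $\Audit$ an audit bank of $M$ probes, and $W\subseteq\Audit$ a deployment bank of $m\ge1$ probes.  A \emph{rollout} names a state $s$ and a probe $u$.  It returns an independent draw from a fixed law on $[0,1]$ with mean $\phi_u(s)$.  For $V\subseteq\Audit$ put $\Phi_V=(\phi_u)_{u\in V}$ and $d_V(s,s')=\norm{\Phi_V(s)-\Phi_V(s')}$.  All norms are sup norms, and $\log$ is the natural logarithm.  The audited margin is
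\[
 \Marg(\delta)=\inf\{d_W(s,s'):s,s'\in\Domain,\ d_\Audit(s,s')\ge\delta\},\qquad\inf\emptyset=+\infty .
\]
A correction that stays in $\Domain$ and moves the deployment predictions by less than $\Marg(\delta)$ moves every audit prediction by less than $\delta$.  The statistical task is thus to bound the margin from below.

\begin{definition}[Certifier]\label{def:certifier}
Fix $\delta,\Omega>0$ and $\kappa,\alpha\in(0,1)$.  A \emph{$(\kappa,\alpha)$-certifier} with budget $B$ for a class of instances makes at most $B$ rollouts and outputs a number $\Cert$ such that
\begin{enumerate}
\item $\Prob(\Cert>\Marg(\delta))\le\alpha$ on every instance;
\item $\Prob(\Cert<\kappa\Omega)\le\alpha$ on every instance with $\Marg(\delta/2)\ge\Omega$.
\end{enumerate}
It may be adaptive and randomized.  It is \emph{pre-declared} if its list of rollouts is deterministic and fixed in advance.
\end{definition}

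The rollout-complexity theorem of \citep{zhang2026forget} provides a pre-declared certifier with $\kappa=1/2$.

For the minimax statements, the class consists of all instances on $\Domain=[0,1]^k$ in which every $\phi_u$ is $L$-Lipschitz, and any state may be queried.  Let $B^\star_\kappa$ be the least budget of a $(\kappa,\alpha)$-certifier for this class, and $B^{\rm pre}_\kappa$ the least budget of a pre-declared one.  Put $N_\Omega=(L/\Omega)^k$ and $N_\delta=(L/\delta)^k$.  The theorems of this section assume
\begin{equation}\label{eq:range}
 0<\alpha\le\tfrac13,\qquad 0<2\Omega\le\delta\le\min\{\tfrac14,\tfrac L{32}\},\qquad 1\le m<M,\qquad m\le N_\Omega .
\end{equation}
The condition $2\Omega\le\delta$ is natural: on a connected domain, $\Marg(\delta/2)$ is either infinite or at most $\delta/2$.  The last condition holds for every bank once $\Omega\le Lm^{-1/k}$.  Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k$ and $\kappa$.

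\begin{theorem}[Minimax rollout complexity]\label{thm:main}
For every $\kappa\in(1/3,1)$, and in particular for $\kappa=1/2$,
\[
 B^\star_\kappa\asymp\frac{mL^k}{\Omega^{k+2}}\log\frac m\alpha+\frac{ML^k}{\delta^{k+2}}\log\frac1\alpha .
\]
\end{theorem}

Each bank is paid for at its own resolution.  The schedule of \citep{zhang2026forget} uses on the order of $MN_\Omega\Omega^{-2}\log(MN_\Omega/\alpha)$ rollouts.  As $\Omega\to0$ with the other parameters fixed, it exceeds the optimum by a factor of order
\[
 \frac Mm\cdot\frac{\log(MN_\Omega/\alpha)}{\log(m/\alpha)} .
\]
A better fixed schedule recovers the first ratio.  The second requires adaptivity:

\begin{theorem}[Pre-declared schedules]\label{thm:pre}
For every $\kappa\in(0,1)$,
\[
 B^{\rm pre}_\kappa\asymp\frac{mL^k}{\Omega^{k+2}}\log\frac{mN_\Omega}\alpha+\frac{ML^k}{\delta^{k+2}}\log\frac{MN_\delta}\alpha .
\]
\end{theorem}

Section~\ref{sec:resample} proves the two upper bounds.  Appendix~\ref{app:lower} proves the lower bounds, using only Bernoulli outcomes.

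\subsection{The One-Third Boundary}

One might expect the fraction $\kappa$ to affect only constants, as it does in Theorem~\ref{thm:pre}.  For adaptive certifiers this is false, and the number $1/3$ in Theorem~\ref{thm:main} cannot be lowered.

\begin{theorem}[Certifying less than one third]\label{thm:third}
Let $\kappa\in(0,1/3)$ and $m_\star=\min\{m,\log N_\Omega\}$.  Then
\[
 B^\star_\kappa\lesssim\frac{mL^k}{\Omega^{k+2}}\log\frac{m_\star}\alpha+\frac{ML^k}{\delta^{k+2}}\log\frac{MN_\delta}\alpha .
\]
If $\log m\le\sqrt{\log N_\Omega}$, then also
\[
 B^\star_\kappa\gtrsim\frac{mL^k}{\Omega^{k+2}}\log\frac{m_\star}\alpha+\frac{ML^k}{\delta^{k+2}}\log\frac1\alpha .
\]
This lower bound applies even to testing $\Marg(\delta/2)\ge\Omega$ against $\Marg(\delta)=0$ with both errors at most $\alpha$.
\end{theorem}

For example, fix $L,\delta,\alpha$, take $m=\lfloor N_\Omega\rfloor$ and $M=2m$, and let $\Omega\to0$.  Certifying $0.34\,\Omega$ then costs more than certifying $0.33\,\Omega$ by a factor at least of order $\log N_\Omega/\log\log N_\Omega$.

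The boundary comes from the triangle inequality.  Above one third, each pair of states can owe its separation to a private probe that leaves no trace at other states, and all of these probes must be found.  Below one third, a state may be replaced by a sketch built from its neighbors.  If the sketch has error $\theta$, it lies within $2\theta$ of every $\theta$-close state, and farther than $2\theta$ from every state more than $3\theta$ away.  Appendix~\ref{app:third} shows that such sketches are cheap to build and to compare against.

\section{Two-Resolution Certification and Adaptive Resampling}\label{sec:resample}

The upper bound in Theorem~\ref{thm:main} needs neither coordinates nor a Lipschitz condition.  It uses only the following access.

\begin{assumption}[Two-resolution anchors]\label{assump:nets}
Let $0<\epsilon\le\zeta<\delta/10$ and $\delta\le1$.  We are given fine anchors $s_1,\ldots,s_N\in\Domain$ such that every state is within audit distance $\epsilon$ of one of them.  We are also given coarse anchors $\bar s_1,\ldots,\bar s_n\in\Domain$ and a map $\sigma$ with $d_\Audit(s_i,\bar s_{\sigma(i)})\le\zeta$ for all $i$.  Rollouts can be started at all anchors.
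\end{assumption}

A single net, as in \citep{zhang2026forget}, satisfies the assumption with $n=N$ and $\sigma(i)=i$.

\subsection{Resampling the Weakest Pair}

We organize rollouts into streams called \emph{cells}.  The deployment cell $i$ draws outcomes at $s_i$, cycling through the probes of $W$.  The audit cell $(\ell,u)$ draws outcomes of probe $u$ at $\bar s_\ell$.  Let $\widehat d_W(i,j)$ be the empirical deployment distance computed from cells $i$ and $j$.  Let $\widehat d_\Audit(i,j)$ be the empirical audit distance between $\bar s_{\sigma(i)}$ and $\bar s_{\sigma(j)}$, computed from the audit cells.  A pair is \emph{active} when $\widehat d_\Audit(i,j)\ge\delta-6\zeta$.  Set
\[
 R_W=\left\lceil\frac{\log(16m/\alpha)}{2\epsilon^2}\right\rceil,\qquad
 R_\Audit=\left\lceil\frac{\log(16/\alpha)}{2\zeta^2}\right\rceil,\qquad
 T=\left\lceil\frac{Nm}{\epsilon^2}+\frac{nM}{\zeta^2}\right\rceil .
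\]
Draw $R_W$ full cycles in each deployment cell and $R_\Audit$ outcomes in each audit cell.  Then, for $t=1,\ldots,T$:
\begin{enumerate}
\item if no pair is currently active, stop and output $+\infty$;
\item choose an active pair $(i,j)$ minimizing $\widehat d_W$, and record the minimum as $\widehat\Omega_t$;
\item choose a probe $u$ attaining $\widehat d_\Audit(i,j)$;
\item draw one more outcome in each of the four cells $i$, $j$, $(\sigma(i),u)$ and $(\sigma(j),u)$.
\end{enumerate}
After round $T$, output $\Cert=\max_{t\le T}\widehat\Omega_t-4\epsilon$.

\begin{theorem}[Resampling certificate]\label{thm:resample}
Under Assumption~\ref{assump:nets} and for $\alpha\le1/3$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:sandwich}
 \Marg(\delta-10\zeta)-6\epsilon\le\Cert\le\Marg(\delta).
\end{equation}
The budget is $O\bigl(Nm\epsilon^{-2}\log(m/\alpha)+nM\zeta^{-2}\log(1/\alpha)\bigr)$, with an absolute constant.
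\end{theorem}

\begin{proof}
The budget is at most $NmR_W+nMR_\Audit+4T$.  For the analysis, draw all streams in advance.  Call a cell \emph{accurate} at a given length if all of its running means are within $\epsilon$ (deployment) or $\zeta$ (audit) of their expectations.  The running means $\bar Y_r$ of independent $[0,1]$-valued variables with mean $\mu$ satisfy
\begin{equation}\label{eq:maximal}
 \Prob\bigl(\exists r\ge R:\abs{\bar Y_r-\mu}>\epsilon\bigr)\le2e^{-2R\epsilon^2}.
\end{equation}
This is Ville's inequality for $\exp(\pm4\epsilon r(\bar Y_r-\mu)-2r\epsilon^2)$, which are supermartingales by Hoeffding's lemma.  So any one cell is accurate at all lengths from its initial length on, except with probability $\alpha/8$.

For the right-hand inequality, fix $s,s'$ with $d_\Audit(s,s')\ge\delta$; if there are none, the margin is infinite.  Choose fine anchors $s_i,s_j$ within $\epsilon$ of them.  Some probe $u$ differs by at least $\delta-4\zeta$ between $\bar s_{\sigma(i)}$ and $\bar s_{\sigma(j)}$.  With probability at least $1-\alpha/2$, the four cells $i,j,(\sigma(i),u),(\sigma(j),u)$ stay accurate.  Then $(i,j)$ is active in every round, and
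\[
 \widehat\Omega_t\le d_W(s_i,s_j)+2\epsilon\le d_W(s,s')+4\epsilon\quad\text{for all }t .
\]
Thus $\Prob(\Cert>d_W(s,s'))\le\alpha/2$.  Letting $d_W(s,s')$ decrease to the margin gives $\Prob(\Cert>\Marg(\delta))\le\alpha/2$.

For the left-hand inequality, suppose that the four cells selected in round $t$ are accurate when selected.  Then $d_\Audit(s_i,s_j)\ge\delta-10\zeta$, so $\widehat\Omega_t\ge\Marg(\delta-10\zeta)-2\epsilon$, and the inequality holds.  It also holds after an early stop.  In the remaining case, each of the $T$ rounds advances a cell past a length at which it is inaccurate.  Let $X$ count the pairs (cell, length) at which the cell is inaccurate, over lengths from the initial one on.  Using \eqref{eq:maximal} and $1-e^{-x}\ge x/2$ on $[0,1]$,
\[
 \E X\le N\sum_{r\ge R_W}m\cdot2me^{-2r\epsilon^2}+nM\sum_{r\ge R_\Audit}2e^{-2r\zeta^2}
 \le\frac\alpha8\left(\frac{Nm}{\epsilon^2}+\frac{nM}{\zeta^2}\right).
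\]
The remaining case forces $X\ge T$, so it has probability at most $\alpha/8$.
\end{proof}

The proof never requires all cells to be accurate.  Validity rests on four cells that do not depend on the data.  Errors elsewhere only consume rounds.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:pre}]
Take $\zeta=\delta/20$ and $\epsilon=(1-\kappa)\Omega/20$.  Regular grids with $N=\lceil L/(2\epsilon)\rceil^k$ and $n=\lceil L/(2\zeta)\rceil^k$ points satisfy Assumption~\ref{assump:nets}, with $\sigma$ the nearest-point map.  Then \eqref{eq:sandwich} gives both parts of Definition~\ref{def:certifier}, for every $\kappa\in(0,1)$.

For a pre-declared schedule, replace the logarithms in $R_W$ and $R_\Audit$ by $\log(4Nm/\alpha)$ and $\log(4nM/\alpha)$.  Output $\widehat\Omega_1-4\epsilon$, or $+\infty$ if no pair is active, without resampling.  All cells are accurate with probability at least $1-\alpha$, and on that event the two deterministic arguments above give \eqref{eq:sandwich}.
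\end{proof}

\subsection{Certification from Covering Numbers Alone}

On an abstract domain one may have nets without knowing which coarse anchor is near which fine one.  The audit bank can still be separated from the margin.

\begin{corollary}[Abstract domains]\label{cor:cover}
Let $\Omega\le\delta\le1$ and $\alpha\le1/3$.  Suppose that for each $\eta\le1$ an $\eta$-net of $(\Domain,d_\Audit)$ with at most $C\eta^{-k}$ anchors is available.  Then there is a $(1/2,\alpha)$-certifier with budget
\[
 B\lesssim C\,m\,\Omega^{-(k+2)}\log\frac m\alpha+C\,M\,\Omega^{-k}\delta^{-2}\log\frac1\alpha .
\]
With $n_0=C(100/\delta)^k$, the factor $M$ can be replaced by $n_0^2$ at an additional cost $O(n_0M\delta^{-2}\log(n_0M/\alpha))$, which does not depend on $\Omega$.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:resample} to a single net with $\epsilon=\Omega/25$ and $\zeta=\delta/25$.

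For the second, put $\eta=\delta/100$.  Estimate all probes on an $\eta$-net to accuracy $\eta$, with total failure probability $\alpha/2$.  For each pair of net points, keep a probe with the largest empirical gap.  Let $V$ consist of these probes and $W$, so that $\abs V\le n_0^2+m$.  If the estimates are accurate, then $d_V\ge d_\Audit-4\eta$ on the net, and hence $d_\Audit-8\eta\le d_V\le d_\Audit$ on $\Domain$.  With $\delta'=\delta-8\eta$, it follows that
\[
 \Omega_{W\mid V}(\delta')\le\Marg(\delta),\qquad\Omega_{W\mid V}(\delta'-10\zeta)\ge\Marg(\delta/2).
\]
Apply Theorem~\ref{thm:resample} as before, with audit bank $V$, threshold $\delta'$ and failure probability $\alpha/2$.
\end{proof}

\section{Discussion and Related Work}\label{sec:discussion}

The closest work is \citep{zhang2026forget}.  The model, the margin, the minimum over empirically active pairs, and the use of tent-shaped alternatives all come from that paper.  Our additions are the two resolutions, the resampling rule, the lower bounds in $m$, $M$ and $\alpha$, and the boundary at one third.

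Certified Lipschitz optimization is the scalar relative of this problem \citep{bachoc2021,montbrun2024}.  There, Zhao \citep{zhao2026} obtains instance-dependent noisy bounds that match up to an additive iterated logarithm in the confidence term.  Our bounds are worst-case, but they concern pairs of states and vectors of predictions, and the factor $\log m$ and its threshold have no counterpart for a single function.  Resampling the current obstacle to a decision is a standard principle in best-arm and maximin identification \citep{kalyanakrishnan2012,garivier2016}.  Avoiding a union bound by charging each arm for its own errors appears in \citep{jamieson2014}.

The lower bounds draw on noisy decision trees.  Feige, Raghavan, Peleg and Upfal \citep{feige1994} showed that noise costs a constant factor for OR and a logarithmic factor for thresholds.  Reischuk and Schmeltz \citep{reischuk1991} proved a logarithmic penalty for non-adaptive queries.  Gu, Li and Xu \citep{gu2026} give a general logarithmic lower bound for Boolean functions at constant noise, based on single-bit changes.  Lemma~\ref{lem:witness} is a bound of the same kind for vanishing signals and for witnesses shared by two rows.  Its proof edits sample streams in the manner of the Simulator \citep{simchowitz2017}.

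The number three is familiar from nearest-neighbor search in $\ell_\infty$.  Indyk \citep{indyk2001} gave a $3$-approximation and showed that smaller factors encode subset queries, and our private-probe instance uses this type of encoding.  Theorems~\ref{thm:main} and~\ref{thm:third} show that the same factor is a threshold for sample complexity.  The algorithm in Appendix~\ref{app:third} combines halving \citep{littlestone1988}, an Occam bound \citep{blumer1987}, and reweighting of the kind used for low crossing numbers \citep{chazelle1989}.

Our results have limits.  They concern a fixed deployment bank, whereas the more expensive audit of \citep{zhang2026forget} certifies all subsets of $\Audit$ from one sample.  We do not determine the rate at $\kappa=1/3$ or for $m>N_\Omega$.  Below one third, the logarithm in the audit term remains open, as does the deployment term when $\log m>\sqrt{\log N_\Omega}$.  We have not optimized constants and report no experiments.

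\section{Conclusion}

The cost of certifying half of a predictive margin is the sum of a deployment term and an audit term, and both are now known up to constants.  Adaptive sampling removes the union bound over states.  The logarithm of the deployment size remains, and it can be reduced only by accepting at most one third of the margin.  For the design of audits, the consequence is that \emph{each bank needs to be measured only at its own resolution.}

\section*{Impact Statement}
Cheaper certificates make broader audit banks affordable.  The guarantees still depend on reset access, independent outcomes and correct anchor coverage.  They say nothing about behavior that the audit bank does not measure.

\begin{thebibliography}{99}
\bibitem{zhang2026forget} L.~Zhang and C.~Xu. What can a recurrent state safely forget? arXiv:2609.23366, 2026.
\bibitem{littman2001predictive} M.~Littman, R.~Sutton, and S.~Singh. Predictive representations of state. \emph{NeurIPS}, 2001.
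\bibitem{bachoc2021} F.~Bachoc, T.~Cesari, and S.~Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. \emph{NeurIPS}, 2021.
\bibitem{montbrun2024} \'E.~de Montbrun and S.~Gerchinovitz. Certified multi-fidelity zeroth-order optimization. arXiv:2308.00978, 2023.
\bibitem{zhao2026} R.~Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
\bibitem{kalyanakrishnan2012} S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone. PAC subset selection in stochastic multi-armed bandits. \emph{ICML}, 2012.
\bibitem{garivier2016} A.~Garivier, E.~Kaufmann, and W.~Koolen. Maximin action identification: a new bandit framework for games. \emph{COLT}, 2016.
\bibitem{jamieson2014} K.~Jamieson, M.~Malloy, R.~Nowak, and S.~Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.
\bibitem{feige1994} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23(5), 1994.
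\bibitem{reischuk1991} R.~Reischuk and B.~Schmeltz. Reliable computation with noisy circuits and decision trees: a general $n\log n$ lower bound. \emph{FOCS}, 1991.
\bibitem{gu2026} Y.~Gu, X.~Li, and Y.~Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.
\bibitem{simchowitz2017} M.~Simchowitz, K.~Jamieson, and B.~Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.
\bibitem{indyk2001} P.~Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem{littlestone1988} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{blumer1987} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Occam's razor. \emph{Inform. Process. Lett.}, 24, 1987.
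\bibitem{chazelle1989} B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.}, 4, 1989.
\end{thebibliography}

\appendix

\section{Proofs of the lower bounds}\label{app:lower}

Call an instance \emph{safe} if $\Marg(\delta/2)\ge\Omega$.  A certifier yields a test that accepts when $\Cert\ge\kappa\Omega$.  This test accepts safe instances with probability at least $1-\alpha$, and it accepts instances with $\Marg(\delta)<\kappa\Omega$ with probability at most $\alpha$.  We bound the budget of such tests.  All outcomes below are Bernoulli with means in $[1/4,3/4]$, where
\begin{equation}\label{eq:chi}
 \mathrm{KL}(\operatorname{Ber}(\mu)\Vert\operatorname{Ber}(\mu'))\le\chi^2(\operatorname{Ber}(\mu)\Vert\operatorname{Ber}(\mu'))\le6(\mu-\mu')^2 .
\end{equation}
We also use $\operatorname{TV}\le\frac12\sqrt{\chi^2}$.

\subsection{Two testing lemmas}

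The first lemma is a standard change-of-measure argument.

\begin{lemma}[Disjoint alternatives]\label{lem:needle}
Suppose $K$ alternatives differ from a null instance on pairwise disjoint sets of state--probe pairs, and their means differ from the null means by at most $\Delta$.  A test that distinguishes the null from every alternative with errors at most $\alpha\le1/3$ needs $B\ge cK\Delta^{-2}\log(1/\alpha)$.  A pre-declared test needs $B\ge cK\Delta^{-2}\log(K/\alpha)$.  Here $c>0$ is absolute.
\end{lemma}

\begin{proof}
Under the null, one of the sets receives at most $B/K$ rollouts in expectation.  The chain rule, \eqref{eq:chi} and data processing give $6\Delta^2B/K\ge(1-2\alpha)\log\frac{1-\alpha}\alpha$.  This proves the first claim.

A fixed schedule gives at most $2B/K$ rollouts to each of at least $K/2$ of the sets.  Under the null, the likelihood ratios of these alternatives are independent, with mean one and second moment at most $e^{12\Delta^2B/K}$.  Their uniform mixture therefore has $\chi^2\le(2/K)e^{12\Delta^2B/K}$.  Its total variation distance from the null is at least $1/3$, so $12\Delta^2B/K\ge\log(2K/9)$.  Adding a multiple of the first bound proves the second claim.
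\end{proof}

The second lemma produces the factor $\log m$.  It concerns a matrix $x$ with entries in $[-\Omega,\Omega]$, where a query to $(a,j)$ returns a fresh $\operatorname{Ber}(\frac12+x_{aj})$ draw.

A \emph{witness system} with parameters $(N_1,p,t)$ consists of a fixed base matrix and a finite set of witnesses.  Witness $e$ has fixed rows $a(e)$ and $b(e)$, which may coincide, and a random column $J_e$.  When present, it shifts the entries in its rows and its column by fixed amounts of size at most $\Omega$.  We require that:
\begin{itemize}
\item each of the maps $e\mapsto a(e)$ and $e\mapsto b(e)$ is exactly $t$-to-one onto a set of $N_1$ rows;
\item different witnesses occupy different entries;
\item given the columns of all other witnesses, $J_e$ takes each value with probability at most $2/p$.
\end{itemize}

\begin{lemma}[Hidden witnesses]\label{lem:witness}
Let $t\ge18^4$.  Suppose a test with budget $B$ accepts with probability at least $2/3$ when all witnesses are present, and with probability at most $1/3$ when exactly one is absent.  Then $B\ge cN_1p\,\Omega^{-2}\log t$ for an absolute $c>0$.
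\end{lemma}

\begin{proof}
Give each entry an infinite stream of independent outcomes, which the test reads in order.  Put $r=\lfloor(\log t)/(24\Omega^2)\rfloor$.  Choose a witness $e$ uniformly and independently of the columns, and call the streams of its entries \emph{special}.  We compare three experiments.  Under $\Prob_1$, all witnesses are present.  Under $\Prob_0$, witness $e$ is absent.  The hybrid $\Prob_h$ agrees with $\Prob_1$, except that the first $r$ outcomes of each special stream follow the base law.

We first compare $\Prob_h$ with $\Prob_1$.  Condition on all columns and on $a(e)$.  The likelihood ratio of the streams is then an average of $t$ variables, one for each possible $e$.  Under $\Prob_1$ these variables are independent, with mean one and second moment at most $(1+6\Omega^2)^{2r}\le\sqrt t$.  So the joint laws of $a(e)$ and the streams are within total variation $\frac12t^{-1/4}\le\frac1{36}$.  The same holds with $b(e)$ in place of $a(e)$.

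Put $B_1=40B/N_1$.  Under $\Prob_1$, the row $a(e)$ is uniform on $N_1$ rows and independent of the run.  It therefore receives more than $B_1$ queries with probability at most $1/40$, and likewise for $b(e)$.  Let $A$ be the event that the test accepts and that each of these two rows receives at most $B_1$ queries.  Transferring the three events separately to $\Prob_h$ gives
\[
 \Prob_h(A)\ge\frac23-\frac2{40}-\frac3{36}=\frac8{15}.
\]

Now couple $\Prob_h$ and $\Prob_0$ so that they share $e$, the columns, the test's random seed, and all outcomes except those after position $r$ in the special streams.  The two runs coincide until outcome $r+1$ of a special stream is first requested.  Let $F$ be the event that the $\Prob_0$ run reads some special stream $r+1$ times within the first $B_1$ queries to its row.  If $A$ occurs in the hybrid run, then either $F$ occurs, or the runs are identical and the $\Prob_0$ run accepts.  Hence $\Prob_0(F)\ge\frac8{15}-\frac13=\frac15$.

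Under $\Prob_0$, given $e$ and the other columns, the run is independent of $J_e$.  At most $2B_1/(r+1)$ columns are read $r+1$ times within the first $B_1$ queries to row $a(e)$ or to row $b(e)$.  Therefore
\[
 \frac15\le\Prob_0(F)\le\frac{2B_1}{r+1}\cdot\frac2p=\frac{160B}{N_1p(r+1)} .
\]
Since $r+1\ge(\log t)/(24\Omega^2)$, the claim follows.
\end{proof}

\subsection{Embedding a matrix in the Lipschitz class}

Let $g(s)=\max\{-1,\min\{1,4s_1-2\}\}$, where $s_1$ now denotes the first coordinate of $s\in[0,1]^k$.  This function equals $-1$ on the \emph{left slab} $s_1\le1/4$ and $+1$ on the \emph{right slab} $s_1\ge3/4$.  Fix $u_0\in\Audit\setminus W$ and $w_1\in W$.  The \emph{ramp instance} has
\[
 \phi_{u_0}=\tfrac12+\tfrac\delta2g,\qquad\phi_{w_1}=\tfrac12+\Omega g,
\]
and all other means equal to $1/2$.  By \eqref{eq:range} it is $L$-Lipschitz.

An instance that agrees with the ramp outside $W$ is safe provided that
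\begin{equation}\label{eq:safe}
 g(s')-g(s)\ge1\implies d_W(s,s')\ge\Omega .
\end{equation}
Indeed, an audit gap of at least $\delta/2$ is attained either by $u_0$, in which case \eqref{eq:safe} applies, or by a probe of $W$, in which case $d_W\ge\delta/2\ge\Omega$.  In particular the ramp is safe.

\begin{lemma}[Matrix embedding]\label{lem:embed}
Let $m\ge3$.  There is an integer $N_0\ge1$ with $N_\Omega\lesssim N_0\le N_\Omega$ such that the following holds.  Let $x$ be a matrix with $m-2$ columns and entries in $[-\Omega,\Omega]$, whose rows are divided into at most $N_0$ left rows and at most $N_0$ right rows.  Let $\Delta(x)$ be the least distance between a left row and a right row.  Then $x$ defines an $L$-Lipschitz instance such that:
\begin{enumerate}
\item $\Marg(\delta)\le\Delta(x)$, and the instance is safe if $\Delta(x)\ge\Omega$;
\item each rollout can be simulated from at most one query to $x$, at an entry determined by the state and the probe.
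\end{enumerate}
\end{lemma}

\begin{proof}
Put $h=\Omega/L\le1/64$.  Each slab contains $N_0=\lfloor1/(16h)\rfloor\lfloor1/(4h)\rfloor^{k-1}$ balls of radius $2h$ with disjoint interiors.  Give each row $a$ its own ball, with center $v_a$, in the slab on its side.  Define
\[
 \psi_a(s)=\bigl[1-\norm{s-v_a}/h\bigr]_+,\qquad
 \chi_a(s)=\min\bigl\{1,\bigl[2-\norm{s-v_a}/h\bigr]_+\bigr\}.
\]
Keep the ramp outside $W$, and set
\[
 \Phi_W=\tfrac12\mathbf 1+\Bigl(\Omega g\cdot\bigl(1-\textstyle\sum_a\psi_a\bigr),\ \ \Omega\sum_a\chi_a,\ \ \sum_a\chi_ax_a\Bigr).
\]
We call the three blocks the gate, the flag and the data.  Each coordinate is continuous and is $L$-Lipschitz on each ball.  Off the balls it agrees with a $4\Omega$-Lipschitz function.  Hence it is $L$-Lipschitz on the cube.

Only a data probe $j$ at a state with some $\chi_a(s)>0$ depends on $x$.  Its outcome is simulated by returning a query to $(a,j)$ with probability $\chi_a(s)$, and a fair coin otherwise.  This proves the second claim.

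All centers have the same gate and flag.  So a left center $v_a$ and a right center $v_b$ have $d_\Audit\ge\delta$ and $d_W=\norm{x_a-x_b}$, which gives $\Marg(\delta)\le\Delta(x)$.

It remains to check \eqref{eq:safe} when $\Delta(x)\ge\Omega$.  Let $g(s')-g(s)\ge1$, so that $g(s)\le0\le g(s')$.  Call a state \emph{inner} if it is within $h$ of a center.  If neither state is inner, the gates differ by at least $\Omega$.  If both are inner, their data are a left row and a right row of $x$.  Suppose only $s$ is inner, so that its gate is at most $0$ and its flag is $\Omega$.  Then $s'$ either lies in the right slab and has gate $\Omega$, or lies between the slabs and has flag $0$.  The case where only $s'$ is inner is symmetric.
\end{proof}

\subsection{The confidence terms and the lower bound in Theorem~\ref{thm:pre}}

We apply Lemma~\ref{lem:needle} to safe nulls and alternatives of margin zero.

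\paragraph{Audit probes.}  The left slab contains $\gtrsim N_\delta$ balls of radius $\delta/L$ with disjoint interiors.  For each center $v$ and each $u\notin W$, add the tent $[\delta-L\norm{s-v}]_+$ to $\phi_u$ in the ramp.  The center and a boundary point of the ball then have $d_\Audit=\delta$ and $d_W=0$.  This gives $K\gtrsim(M-m)N_\delta$ alternatives with $\Delta=\delta$.

\paragraph{Deployment probes.}  If $m\le2$, add instead a tent $[2\Omega-L\norm{s-v}]_+$, supported in the left slab, to $\phi_{w_1}$.  Its center has the same deployment predictions as the right slab.  This gives $K\gtrsim N_\Omega$ alternatives with $\Delta=2\Omega$.

If $m\ge3$, use Lemma~\ref{lem:embed} and put $p=\min\{m-2,N_0\}$.  The null has $N_0$ zero left rows, and its right rows are $\Omega$ times the first $p$ unit vectors.  Raising any left entry in the first $p$ columns to $\Omega$ makes a left row equal to a right row.  Since $m\le N_\Omega$, this gives $K=N_0p\gtrsim mN_\Omega$ alternatives with $\Delta=\Omega$.

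\medskip
Lemma~\ref{lem:needle} now yields
\begin{equation}\label{eq:conf}
 B\gtrsim\bigl(mN_\Omega\Omega^{-2}+MN_\delta\delta^{-2}\bigr)\log(1/\alpha)
\end{equation}
for all tests, and the lower bound of Theorem~\ref{thm:pre} for pre-declared tests.  In both bounds we have replaced $M-m$ by $M$.  This changes only constants if $M\ge2m$, and if $M<2m$ the audit term is dominated by the deployment term.

\subsection{The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:third}}

In view of \eqref{eq:conf}, it remains to prove $B\gtrsim mN_\Omega\Omega^{-2}\log m_\star$ for Theorem~\ref{thm:third}, and the same with $\log m$ for Theorem~\ref{thm:main}.  For bounded $m$ both follow from \eqref{eq:conf}.  So we may assume that $m$, and hence $N_\Omega$, exceeds a large constant depending on $k$.

\paragraph{Exact aliases.}  Suppose $\log m\le\sqrt{\log N_\Omega}$.  Put
\[
 p=m-2,\qquad t=\min\{\lfloor p/2\rfloor,\lfloor\log N_0/\log p\rfloor\}\gtrsim\min\{m,\sqrt{\log N_\Omega}\}.
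\]
The right rows are all vectors in $\{0,\Omega\}^p$ with exactly $t-1$ nonzero entries.  There are at most $p^t\le N_0$ of them.  There are $N_0$ left rows, with base value zero.  Independently for each left row, $t$ witnesses occupy uniformly random distinct columns and raise those entries to $\Omega$.  This is a witness system with parameters $(N_0,p,t)$ and $a(e)=b(e)$.

With all witnesses present, $\Delta(x)=\Omega$.  With one absent, $\Delta(x)=0$.  Lemmas~\ref{lem:witness} and~\ref{lem:embed} give
\[
 B\gtrsim mN_\Omega\Omega^{-2}\log t\gtrsim mN_\Omega\Omega^{-2}\log m_\star .
\]
All alternatives so far have margin zero, so this completes the lower bound in Theorem~\ref{thm:third}.  It also proves Theorem~\ref{thm:main} when $m\le8\log_2N_\Omega$, because then $\log m\le\sqrt{\log N_\Omega}$ and $\log m_\star\asymp\log m$.

\paragraph{Private probes.}  Suppose $m>8\log_2N_\Omega$ and $\kappa>1/3$.  Reserve $\lceil\log_2N_0\rceil$ columns for labels.  This leaves $p\ge m/2$ working columns.  Put $t=\lfloor\sqrt{p/2}\rfloor\le N_0$ and $N_1=t\lfloor N_0/t\rfloor\ge N_0/2$.  Form $N_1/t$ blocks, each with $t$ left rows and $t$ right rows.  Give the rows of each block a common $\{0,\Omega\}$-valued label, different for different blocks.  Rows in different blocks are then at distance at least $\Omega$.

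In the working columns, the base value is $-\Omega/6$ on the left and $+\Omega/6$ on the right.  Each left--right pair $(a,b)$ within a block has one witness, which changes its two entries to
\[
 x_{aJ}=+\Omega/2,\qquad x_{bJ}=-\Omega/2 .
\]
Independently for each block, its $t^2\le p/2$ witnesses occupy uniformly random distinct working columns.  This is a witness system with parameters $(N_1,p,t)$.

A left row and a right row of one block differ by $\Omega$ in the column of their own witness, if that witness is present.  In every other working column they differ by exactly $\Omega/3$, since $\frac16+\frac16=\frac12-\frac16=\frac13$.  Thus $\Delta(x)=\Omega$ with all witnesses present, and $\Delta(x)=\Omega/3<\kappa\Omega$ with one absent.  Lemmas~\ref{lem:witness} and~\ref{lem:embed} give $B\gtrsim mN_\Omega\Omega^{-2}\log m$.  This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of the upper bound in Theorem~\ref{thm:third}}\label{app:third}

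\subsection{Reduction to a test on a graph}

Take $\epsilon=(1-3\kappa)\Omega/21$, $\zeta=\delta/20$, and the regular grids of Section~\ref{sec:resample}.  Then $m\le N\asymp N_\Omega$.  Put
\[
 \lambda=\lceil\log_2N\rceil+1,\qquad\gamma=\lambda^{-6}.
\]
If $m\le\lambda^7$, or if $\lambda$ is bounded by an absolute constant, then $\log(m/\alpha)\lesssim\log(m_\star/\alpha)$ and the bound follows from Theorem~\ref{thm:resample}.  So assume that $m>\lambda^7$ and that $\lambda$ is large.

Estimate all audit cells to accuracy $\zeta$ with total failure probability $\alpha/2$.  This costs the audit term of the theorem.  Let $G$ be the graph of active pairs, and write $x_a=\Phi_W(s_a)$ for the row of fine anchor $a$.  When the estimates are accurate, the triangle inequalities in the proof of Theorem~\ref{thm:resample} show two things.
\begin{itemize}
\item If $\Marg(\delta)<\kappa\Omega$, some edge of $G$ has $\norm{x_a-x_b}\le\kappa\Omega+2\epsilon$.
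\item If $\Marg(\delta/2)\ge\Omega$, every edge of $G$ has $\norm{x_a-x_b}\ge\Omega$.
\end{itemize}
We construct a test that rejects in the first case and accepts in the second, with error $O(1/\lambda)$ and budget $O(Nm\epsilon^{-2}\log\lambda)$.  A majority vote over $O(1+\log(1/\alpha)/\log\lambda)$ independent runs lowers the error to $\alpha/2$, at total cost $O(Nm\epsilon^{-2}\log(\lambda/\alpha))$.  The certifier outputs $\kappa\Omega$ on acceptance and $0$ otherwise.  Since $\log\lambda\lesssim\log m_\star$, this proves the theorem.

The test uses two kinds of measurement.  The \emph{deep reading} $y_{aj}$ is an average of $O(\lambda\epsilon^{-2})$ outcomes.  We regard it as drawn in advance and pay for it only the first time that we \emph{open} it.  Since $m\le N$, all deep readings are within $\epsilon/2$ of $x$ with probability at least $1-1/N$.  We condition on such a matrix $y$.

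A \emph{pilot} $z_{aj}$ is a fresh average of $O(\epsilon^{-2}\log\lambda)$ outcomes, within $\epsilon/2$ of $x_{aj}$ except with probability $\gamma$.  Call it \emph{wrong} if $\abs{z_{aj}-y_{aj}}>\epsilon$.  Given $y$, pilots are independent, and each is wrong with probability at most $\gamma$.

With $\theta=\kappa\Omega+3\epsilon$ we have $3\theta+10\epsilon=\Omega-2\epsilon$.  So the two cases imply, respectively,
\begin{align*}
 \text{(near)}\quad&\text{some edge has }\norm{y_a-y_b}\le\theta;\\
 \text{(far)}\quad&\text{every edge has }\norm{y_a-y_b}>3\theta+10\epsilon .
\end{align*}
The budget allows a constant number of pilots per entry and $Nm/\lambda$ openings.

\subsection{Screening one row against known boxes}

\begin{lemma}[Box screening]\label{lem:box}
Let $y\in\R^m$ be one row of deep readings, and let at most $N$ closed axis-parallel boxes be given.  There is a procedure that uses two fresh pilots per entry and then answers any adaptive sequence of \emph{challenges}.  A challenge names one of the boxes and is answered ``inside'' or ``outside''.
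\begin{enumerate}
\item A fixed box containing $y$ is ever declared outside with probability at most $13\lambda^{-2}$.
\item A box at distance more than $2\epsilon$ from $y$ is always declared outside.
\item The expected number of openings, apart from those in challenges answered ``inside'', is $O(m\lambda^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $y$ by $(y,-y)\in\R^{2m}$, with an independent pilot $z_j$ for each of the $2m$ coordinates.  A box $\Gamma$ then consists of constraints $y_j\le\beta_j(\Gamma)$.

\emph{The screening pass.}  Initially every box is alive and has weight one.  Let $Z_j$ be one plus the total weight alive before step $j$.  The \emph{mass} of a set of alive boxes at step $j$ is its weight divided by $Z_j$.  For an alive box, put
\[
 \rho_j(\Gamma)=\frac1m+\operatorname{mass}\{\Gamma'\text{ alive}:\beta_j(\Gamma')\le\beta_j(\Gamma)\}.
\]
Let $q=\lambda^3/m$.  Step $j=1,\ldots,2m$ is as follows.  Mark the alive boxes with $\beta_j(\Gamma)<z_j-\epsilon$.  If their mass exceeds $q$, open $y_j$, and cancel the marks if the pilot proves wrong.  Kill the boxes that are still marked, and let $f_j$ be their mass.  Multiply the weight of each survivor by $1+1/(m\rho_j(\Gamma))$.

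Sorting the alive boxes by $\beta_j$ and comparing with an integral gives
\[
 \sum_{\Gamma\text{ alive}}\frac{\operatorname{mass}(\Gamma)}{\rho_j(\Gamma)}\le\int_0^1\frac{d\tau}{1/m+\tau}=\log(m+1)\le\lambda .
\]
Hence $\log Z_{j+1}\le\log Z_j-f_j+\lambda/m$.  Also $\log Z_1\le\lambda$ and $Z_j\ge1$.  It follows that $\sum_jf_j\le3\lambda$ and that no weight ever exceeds $e^{3\lambda}$.  Since $\log(1+\tau)\ge\tau/2$ on $[0,1]$, the sum of $1/(m\rho_j(\Gamma))$ over the steps that $\Gamma$ survives is at most $6\lambda$.  So for every box and every $\tau>0$,
\begin{equation}\label{eq:rank}
 \#\{j:\Gamma\text{ survives step }j,\ \rho_j(\Gamma)\le\tau\}\le6\lambda m\tau .
\end{equation}
Each opening in the pass has a wrong pilot or has $f_j>q$.  Their expected number is at most $2\gamma m+3\lambda/q=O(m\lambda^{-2})$.

\emph{Challenges.}  Say that $j$ \emph{refutes} $\Gamma$ if $y_j>\beta_j(\Gamma)+2\epsilon$.  Answer ``outside'' at once if $\Gamma$ was killed or if an opened coordinate refutes it.  Otherwise search: open coordinates in increasing order of $\rho_j(\Gamma)$, and answer ``outside'' at the first one that refutes $\Gamma$.  If there is none, answer ``inside''.  The second claim is immediate.

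A box $\Gamma$ containing $y$ is declared outside only if it was killed.  If it is killed at step $j$, then $z_j$ is wrong and the marked mass is at most $q$.  Every alive box with $\beta_j(\Gamma')\le\beta_j(\Gamma)$ is also marked, so $\rho_j(\Gamma)\le2q$.  The event that $\Gamma$ is alive with $\rho_j(\Gamma)\le2q$ is determined before $z_j$ is read.  By \eqref{eq:rank}, it occurs at no more than $12\lambda^4+1$ steps.  So $\Gamma$ is killed with probability at most $13\lambda^4\gamma$, which proves the first claim.

For the third claim, let $Q_j$ be the mass at step $j$ of the alive boxes that $j$ refutes.  It is determined before $z_j$ is read.  If $z_j$ is not wrong, all these boxes are killed, so $f_j\ge Q_j$.  Therefore $\E\sum_jQ_j\le3\lambda/(1-\gamma)\le6\lambda$.

Suppose a search for $\Gamma$ ends at a refuting coordinate $j$.  Since $\Gamma$ survived, $z_j$ is wrong.  Moreover $\rho_j(\Gamma)\le1/m+Q_j$, so by \eqref{eq:rank} the search opens at most $6\lambda(1+mQ_j)$ coordinates.  Each $j$ ends at most one search, because it is open afterwards.  The expected total is at most
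\[
 \E\sum_{j=1}^{2m}\mathbf 1\{z_j\text{ wrong}\}\,6\lambda(1+mQ_j)\le6\lambda\gamma\,(2m+6\lambda m)=O(m\lambda^{-4}).\qedhere
\]
\end{proof}

\subsection{The test}

The test tries to delete the edges of $G$, and it accepts if it deletes all of them.  It rejects if an edge remains, or if it would exceed $Nm/\lambda$ openings.  We analyze the run without this cap.  A \emph{near edge} is one with $\norm{y_a-y_b}\le\theta$.

\paragraph{Stage 1: pivots and sketches.}  Make each row a \emph{pivot} independently with probability $\lambda^{-2}$, and open all pivot rows.  For each row $b$, start with $V$ equal to the set of pivots and $J_b=\emptyset$.  For $j=1,\ldots,m$, as long as $V\ne\emptyset$, let $\mu$ be a median of $(y_{aj})_{a\in V}$ and read a pilot $z_{bj}$.
\begin{itemize}
\item If $\abs{z_{bj}-\mu}\le\theta+3\epsilon$, set $\widetilde y_{bj}=\mu$.
\item Otherwise open $y_{bj}$ and set $\widetilde y_{bj}=y_{bj}$.  If in addition $\abs{y_{bj}-\mu}>\theta+2\epsilon$, make an \emph{update}: add $j$ to $J_b$, and remove from $V$ every $a$ with $\abs{y_{aj}-y_{bj}}>\theta+2\epsilon$.
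\end{itemize}
An update removes at least half of $V$, so $\abs{J_b}\le\lambda$.  An opening without an update has a wrong pilot.  The stage therefore makes at most $Nm\lambda^{-2}+N(\lambda+\gamma m)=O(Nm\lambda^{-2})$ openings in expectation.

Call $b$ \emph{isolated} if $V$ ends up empty, and \emph{sketched} otherwise.  A sketched row is \emph{faithful} if $\norm{\widetilde y_b-y_b}\le\theta+4\epsilon$.  Faithfulness can fail only at a column with $\abs{y_{bj}-\mu}>\theta+4\epsilon$ and a wrong pilot.  The first condition is determined before the pilot is read, and such a column causes an update whenever its pilot is not wrong.  The first wrong pilot at such a column must therefore occur among the first $\lambda+1$ of them.  So a given row is sketched but unfaithful with probability at most $(\lambda+1)\gamma\le2\lambda^{-5}$.

For a row $b$ and a set $J$ of at most $\lambda$ columns, put
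\[
 A(b,J)=\{a:\abs{y_{aj}-y_{bj}}\le\theta+2\epsilon\text{ for all }j\in J\}.
\]
There are at most $N(m+1)^\lambda\le e^{2\lambda^2}$ such sets.  One with more than $3\lambda^4$ rows contains no pivot with probability at most $e^{-3\lambda^2}$.  If $b$ is isolated, then $A(b,J_b)$ contains no pivot.  Hence, except with probability $e^{-\lambda^2}$,
\begin{equation}\label{eq:isolated}
 \abs{A(b,J_b)}\le3\lambda^4\quad\text{for every isolated }b .
\end{equation}

\paragraph{Stage 2: edges with an isolated endpoint.}  Draw fresh pilots $z'$ for all entries.  Treat each such edge once, written as $(a,b)$ with $b$ isolated.  Delete it if $\abs{z'_{aj}-y_{bj}}>\theta+\epsilon$ for some $j\in J_b$.  Otherwise carry out the steps below, stopping and deleting the edge as soon as opened entries show $\abs{y_{aj}-y_{bj}}>\theta$ for some $j$.  This condition is also checked before the first step.
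\begin{enumerate}
\item Open all entries $y_{aj}$ with $j\in J_b$, as a single batch.
\item Open both rows, one column at a time, at the columns with $\abs{z'_{aj}-z'_{bj}}>\theta+2\epsilon$.
\item Open both rows entirely.
\end{enumerate}
A near edge is deleted only if one of at most $\lambda$ pilots is wrong, which has probability at most $\lambda\gamma$.  In the far case every edge of this stage is deleted, and we now count the openings in that case.

Suppose $a\notin A(b,J_b)$ and step 1 is reached.  Some $j\in J_b$ has $\abs{y_{aj}-y_{bj}}>\theta+2\epsilon$, and its pilot $z'_{aj}$ must be wrong.  The entry $y_{bj}$ was opened in Stage~1, so $y_{aj}$ is not yet open.  Step 1 opens it and ends the treatment of the edge.  Each wrong pilot is thus charged for at most one batch, and these edges cost at most $\lambda\gamma Nm$ openings in expectation.

Suppose $a\in A(b,J_b)$.  Every column of step 2 that fails to delete the edge contains a wrong pilot.  Step 3 is reached only if a pilot is wrong in a fixed column attaining $\norm{y_a-y_b}$.  The expected cost of the edge is thus at most $\lambda+2(1+2\gamma m)+2\gamma\cdot2m$.  Under \eqref{eq:isolated} there are at most $3\lambda^4N$ such edges.  They cost $O(N\lambda^5+\gamma\lambda^4Nm)=O(Nm\lambda^{-2})$ in total, because $m>\lambda^7$.

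\paragraph{Stage 3: edges between sketched rows.}  For each sketched $b$, let $\Gamma_b$ be the cube of radius $2\theta+4\epsilon$ about $\widetilde y_b$.  Start the procedure of Lemma~\ref{lem:box} in every row with these cubes.  Orient the edges in a fixed way and treat them in turn.  Skip the edge $(a,b)$ if $b$ has already been declared \emph{exposed}.  Otherwise challenge $\Gamma_b$ in row $a$.  On ``outside'', delete the edge.  On ``inside'', declare $b$ exposed and open its whole row.

If $(a,b)$ is a near edge and $b$ is faithful, then $y_a\in\Gamma_b$.  A fixed near edge is therefore deleted here with probability at most $2\lambda^{-5}+13\lambda^{-2}$.

In the far case, a faithful $b$ gives $\norm{y_a-\widetilde y_b}>2\theta+6\epsilon$, so the answer is ``outside''.  Thus only unfaithful rows are exposed.  Each of them accounts for at most one ``inside'' answer and at most $2m$ openings.  By Lemma~\ref{lem:box}, the stage makes $O(Nm\lambda^{-2})$ openings in expectation.

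\paragraph{Stage 4: exposed rows.}  Every edge $(a,b)$ left by Stage~3 has $b$ exposed, so $y_b$ is known.  Start the procedure of Lemma~\ref{lem:box} afresh in every row, with the cubes of radius $\theta$ about the exposed rows.  For each such edge, challenge the cube of $b$ in row $a$, and delete the edge on ``outside''.  A fixed near edge is deleted with probability at most $13\lambda^{-2}$.  In the far case every answer is ``outside'', and the expected number of openings is $O(Nm\lambda^{-2})$.

\paragraph{Error and budget.}  In the near case, a fixed near edge survives all stages with probability $1-O(\lambda^{-2})$, and then the test rejects.  In the far case, the uncapped run deletes every edge.  The number of openings, multiplied by the indicator of \eqref{eq:isolated}, has expectation $O(Nm\lambda^{-2})$.  By Markov's inequality, the cap $Nm/\lambda$ is exceeded with probability $O(1/\lambda)$.  The test uses at most six pilots per entry, so its budget is $O(Nm\epsilon^{-2}\log\lambda)$, as required.\qed

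\section{Where the assumptions are used}

Table~\ref{tab:audit} locates the role of each hypothesis.

\begin{table}[ht]
\centering
\small
\caption{Hypotheses and the steps that depend on them.}
\label{tab:audit}
\begin{tabular}{p{0.27\textwidth}p{0.63\textwidth}}
\toprule
Hypothesis & Role \\
\midrule
Known map $\sigma$ & Lets fine anchors share audit cells.  Corollary~\ref{cor:cover} does without it. \\
$m<M$ & Supplies the probe $u_0$ in the lower bounds.  If $W=\Audit$, the margin is always at least $\delta$. \\
$\delta\le\min\{1/4,L/32\}$ & Keeps the hard means in $[1/4,3/4]$ and leaves room for the packings. \\
$m\le N_\Omega$ & Provides enough rows for the hard matrices, and bounds the cost of a deep reading.  Theorem~\ref{thm:resample} does not need it. \\
$\kappa>1/3$ & Forces the certifier to reject a matrix with one private probe missing. \\
$\kappa<1/3$ & Leaves enough slack to replace a row by its sketch. \\
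\bottomrule
\end{tabular}
\end{table}

\end{document}
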